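\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\re{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\Q{{\mathbb Q}}
\def\allseries{\re\langle\langle X\rangle\rangle}
\def\allpoly{\re\langle X\rangle}
\def\liepoly{{\mathcal L}(X)}
\def\fg{{\mathfrak g}}
\def\fk{{\mathfrak k}}
\def\fm{{\mathfrak m}}
\def\fp{{\mathfrak p}}
\def\fq{{\mathfrak q}}
\def\fs{{\mathfrak s}}
\def\fv{{\mathfrak v}}
\def\gl{{\mathfrak{gl}}}
\def\rd{{\rm d}}
\def\ad{{\rm ad}}
\def\shuffle{{\scriptscriptstyle\;\sqcup\hspace*{-0.05cm}\sqcup\;}}

\begin{document}

\title[On the Cost of Input Reversal]{On the Cost of Input Reversal in Analytic Input-Output Systems}
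\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reversing the words of the generating series of a Chen--Fliess system amounts to playing its input backward. Gray and Verriest studied the series fixed by this operation and exhibited two families of them with no finite dimensional realization. This paper gives sharp lower bounds on the number of states that reversal requires for single-output systems. The first goal is to treat exact formal realizations. A series and its reversal both have finite Lie rank if and only if the Lie algebra of the series is finite dimensional, and the largest possible dimension of this algebra is found for every pair of ranks. In particular, a coefficient reversible series whose Lie algebra has dimension $D$ needs at least $\sqrt D$ states, and equality occurs for every perfect square $D$. The second goal is to treat approximations. Matching the reversal of a generic $n$-state system to order $N$ takes $(C+o(1))N^n$ states, with $C$ explicit, and nonlinear models are asymptotically no smaller than bilinear ones. For an explicit $n$-state system with two inputs, approximating the reversal to within $\epsilon$, uniformly over bounded inputs on a short interval, takes $\Theta(\log^n(1/\epsilon))$ states even if the state is only required to depend continuously on the input. No analytic $n$-state system has a higher order of growth.
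\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A state space model reads its input in one direction, and the memory it needs can depend on that direction. For deterministic automata, reading backward can increase the number of states exponentially \citep{Leiss_81}. For bilinear systems it costs nothing, since the matrices can be transposed. For a general analytic system with generating series $c$, the minimal number of states is the Lie rank $\rho_L(c)$ \citep{Fliess_83,Reutenauer_86}. The definition of this rank treats the two ends of a word differently, and no transposition is available.

The question arises naturally from the work of \citet{Gray-Verriest_25}. They showed that the series $\tilde c$, obtained by reversing every word of $c$, describes the response to the time-reversed input. They called $c$ {\em coefficient reversible} when $\tilde c=c$. This class contains the exchangeable series of \citet{Fliess_81}, which always have finite Lie rank. It also contains the palindromic series
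\begin{equation}\label{eq:GV}
\sum_{k\geq0}KM^{2k}x_0^kx_1x_0^k,\qquad \sum_{k\geq0}KM^{2k}(2k)!\,x_0^kx_1x_0^k,
\end{equation}
which they proved to have infinite Lie rank. This leaves open what separates the two behaviors, how few states a reversible system can have, and how many states an approximation needs when there is no exact realization.

The first goal of this paper is to answer the first two questions in terms of the Lie algebra $\fg(c)$ of the series. It is shown that $n=\rho_L(c)$ and $\tilde n=\rho_L(\tilde c)$ are both finite exactly when $\fg(c)$ is finite dimensional. If $1\leq n\leq\tilde n<\infty$, then $\dim\fg(c)$ is at most
\begin{equation}\label{eq:Delta}
\Delta(n,\tilde n)=
\begin{cases}
n\tilde n & \text{if }\tilde n\leq n+1,\\
(n-1)\tilde n+3 & \text{if }(n,\tilde n)=(1,3)\text{ or }(2,5),\\
(n-1)\tilde n+2 & \text{otherwise.}
\end{cases}
\end{equation}
For every pair of ranks that occurs, this value is attained by a single-input, single-output (SISO) system. For coefficient reversible series the result is the sharp bound $\rho_L(c)\geq\sqrt{\dim\fg(c)}$. It follows that the realizable series in this class are precisely the memoryless functions of finitely many reversible bilinear systems, which extends Fliess' description of exchangeable series.

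The second goal is to find the cost of approximation. Transposing a truncated Carleman linearization \citep{Krener_75,Brockett_76} approximates $\tilde c$ to order $N$ with $\binom{N+n}{n}$ states. For $c$ itself this is wasteful, since $n$ states suffice. For $\tilde c$ it is shown to be essentially optimal in two senses. First, if the system is generic and has at least $n-1$ inputs, then no nonlinear model of order $N$ improves even the leading constant. With fewer inputs, the optimal constant is smaller and is also computed. Second, for an explicit two-input system, every model whose state depends continuously on the input needs on the order of $\log^n(1/\epsilon)$ states to achieve uniform error $\epsilon$. Both statements also hold for the coefficient reversible series $c+\tilde c$.

The closest earlier work on \eqref{eq:Delta} lies outside control theory. In Kulakov's theory of physical structures, \citet{Mikhailichenko_72,Mikhailichenko_85} studied nondegenerate functions on a product of manifolds of dimensions $n$ and $\tilde n$ having the maximal number $n\tilde n$ of symmetries. He found that they exist only when $|n-\tilde n|\leq1$ or $\{n,\tilde n\}=\{1,3\}$. The count $n\tilde n$ and its cases of equality are thus known in that setting. The contributions here are the link with input reversal and the exact maximum for all the other pairs. The use of Ado's theorem to produce bilinear dynamics goes back to \citet{Krener_75}, and the use of the Borsuk--Ulam theorem against continuous approximation schemes follows \citet{DeVore-etal_89}.

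Section~\ref{sec:prelim} fixes the notation. Exact reversal is treated in Section~\ref{sec:exact} and approximate reversal in Section~\ref{sec:approx}. Conclusions follow, and an appendix contains a fact about maximal subalgebras.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$ with $m\geq1$. The sets of words, polynomials, Lie polynomials and series over $X$ are written $X^\ast$, $\allpoly$, $\liepoly$ and $\allseries$. The coefficient $(c,\eta)$ is extended linearly in $\eta$ to polynomials. A series is {\em proper} if its constant term is zero.

\subsection{Chen--Fliess series and reversal}

The Chen--Fliess series of $c$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where $E_\emptyset=1$, $u_0=1$ and
\[
E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau.
\]
It converges for bounded inputs and small $t$ if $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$. Products correspond to shuffles: $F_cF_e=F_{c\shuffle e}$.

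The reversal of a word $\eta$ is $\tilde\eta$, and $(\tilde c,\eta)=(c,\tilde\eta)$. Reversal preserves shuffle products. It multiplies a homogeneous Lie polynomial of degree $k$ by $(-1)^{k-1}$, so it also preserves $\liepoly$. By \citet[Lemma~3.2]{Gray-Verriest_25}, on the interval of convergence
\begin{equation}\label{eq:reverse}
F_{\tilde c}[u](t)=F_c[u_t](t),\qquad u_t(\tau):=u(t-\tau).
\end{equation}

\subsection{Differential representations}

Consider a system
\begin{equation}\label{eq:system}
\dot z=g_0(z)+\sum_{i=1}^mg_i(z)u_i,\quad z(0)=0,\quad y=h(z),
\end{equation}
whose data are formal power series in $z=(z_1,\ldots,z_n)$. Other initial states are handled by translation. Vector fields are identified with derivations. For $\eta=x_{i_k}\cdots x_{i_1}$ put $L_\eta=L_{g_{i_1}}\cdots L_{g_{i_k}}$ and extend linearly, so that $L_{pq}=L_qL_p$. Write $\delta_p(f)=L_pf(0)$. The system {\em realizes} $c$ if $(c,p)=\delta_p(h)$ for all $p\in\allpoly$. Realizations are formal unless they are called analytic. See \citet{Beauchard-etal_26} for the question of convergence.

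The {\em Lie rank} $\rho_L(c)$ is the rank of the pairing $(c,\xi p)$ between $\xi\in\allpoly$ and $p\in\liepoly$. It equals the least dimension of a realization of $c$ \citep{Fliess_83,Reutenauer_86}. Let $\fg=\{L_p:p\in\liepoly\}$. Since $(c,\xi p)$ is the covector $\rd L_\xi h(0)$ applied to the value of $L_p$ at $0$, a realization is minimal if and only if
\begin{enumerate}
\item[(A)] the values at $0$ of the fields in $\fg$ fill $\re^n$, and
\item[(O)] the covectors $\rd L_\xi h(0)$, $\xi\in X^\ast$, span $(\re^n)^\ast$.
\end{enumerate}

The {\em leading part} of a nonzero function or vector field is its nonzero homogeneous part of lowest degree, and that degree is its {\em order}. Under (A), a positive order can be lowered by exactly one by differentiating along, or bracketing with, a suitable element of $\fg$. Hence $f=0$ whenever all $\delta_p(f)$ vanish. By duality, the functionals $\delta_p$, $p\in\allpoly$, are then exactly the finite linear combinations of Taylor coefficients.

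A series is {\em rational} if $(c,x_{i_k}\cdots x_{i_1})=CA_{i_k}\cdots A_{i_1}z_0$ for some matrices, that is, if it has a bilinear realization. Rational series are closed under linear combinations, shuffles and reversal. Reversal is obtained by transposition and keeps the dimension.

\subsection{The Lie algebra of a series}

\begin{definition}
The {\em Lie algebra} of $c$ is $\fg(c)=\liepoly/I(c)$, where
\[
I(c)=\{p\in\liepoly:(c,\xi p\eta)=0\text{ for all }\xi,\eta\in X^\ast\}.
\]
\end{definition}

Reversal maps $I(c)$ onto $I(\tilde c)$. Therefore
\begin{equation}\label{eq:trivial}
\max\{\rho_L(c),\rho_L(\tilde c)\}\leq\dim\fg(c)=\dim\fg(\tilde c).
\end{equation}

\begin{lemma}\label{le:gh}
For a minimal realization of $c$, $\dim\fg(c)=\dim\fg$ and $\rho_L(\tilde c)=\dim\{Yh:Y\in\fg\}$.
\end{lemma}

\begin{proof}
Since $(c,\xi p\eta)=\delta_\eta(L_pL_\xi h)$, a Lie polynomial $p$ lies in $I(c)$ if and only if $L_p$ annihilates every $L_\xi h$. By (O) this means $L_p=0$. Similarly, $(\tilde c,\tilde\eta\tilde p)=\delta_\eta(L_ph)$ vanishes for all $\eta$ if and only if $L_ph=0$.
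\end{proof}

\begin{example}
For $\dot z=z^3+u$, $y=z$, the algebra $\fg$ contains $z^k\partial_z$ for all $k\geq0$. Thus $\rho_L(c)=1$ while $\rho_L(\tilde c)=\infty$.
\end{example}

\section{Exact reversal}\label{sec:exact}

\subsection{A finiteness criterion}

Suppose $c$ and $\tilde c$ have minimal realizations of dimensions $n$ and $\tilde n$, with states $z$ and $w$. The operators and functionals of the second realization are written $\tilde L_p$ and $\tilde\delta_p$. The two systems are coupled by a single function.

\begin{lemma}\label{le:Phi}
There is a $\Phi\in\re[[z,w]]$ such that $\Phi(z,0)=h(z)$ and $L_p\Phi=\tilde L_{\tilde p}\Phi$ for all $p\in\allpoly$.
\end{lemma}

\begin{proof}
For $a,b\in\allpoly$, the number $(c,\tilde ba)=\delta_a(L_{\tilde b}h)$ depends on $a$ only through $\delta_a$. It equals $(\tilde c,\tilde ab)$, so it depends on $b$ only through $\tilde\delta_b$. It is therefore a bilinear form on the two spaces of Taylor coefficient functionals. This form determines a series $\Phi$ with $(\delta_a\otimes\tilde\delta_b)\Phi=(c,\tilde ba)$. Taking $b=\emptyset$ gives $\Phi(z,0)=h(z)$. Applying $\delta_a\otimes\tilde\delta_b$ to either $L_p\Phi$ or $\tilde L_{\tilde p}\Phi$ gives $(c,\tilde bpa)$.
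\end{proof}

Take $n$ independent copies $w^1,\ldots,w^n$ of $w$. Let $\K$ be the field of fractions of $\C[[w^1,\ldots,w^n]]$, and set
\[
\phi_i(z)=\Phi(z,w^i)\in\K[[z]].
\]
A subscript $\K$ denotes extension of scalars. Linearly independent series remain independent over a larger field, so $\fg_\K$ is a Lie algebra of vector fields over $\K$ of the same dimension as $\fg$.

\begin{lemma}\label{le:phi}
The functions $\phi_i$ have the following properties.
\begin{enumerate}
\item[(a)] $\dim_\K\{Z\phi_i:Z\in\fg_\K\}\leq\tilde n$.
\item[(b)] The covectors $\rd L_\xi\phi_1(0)$, $\xi\in X^\ast$, span $(\K^n)^\ast$.
\item[(c)] If $E\subseteq\C^n$ is a subspace of dimension $s$, then $\rd\phi_1(0),\ldots,\rd\phi_s(0)$ are linearly independent on $E_\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\in\liepoly$, the operator $\tilde L_{\tilde p}$ is a vector field in $w$. By Lemma~\ref{le:Phi}, $L_p\phi_i$ is a $\K$-linear combination of the $\tilde n$ series $(\partial_{w_l}\Phi)(z,w^i)$. This gives (a). Part (b) follows from (O), because a minor that is nonzero at $w^1=0$ is nonzero.

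For (c), let $\alpha(w)=\rd_z\Phi(0,w)$. Then $\tilde\delta_{\tilde\xi}(\alpha)=\rd L_\xi h(0)$, so the Taylor coefficients of $\alpha$ span $(\re^n)^\ast$. Choose $s$ of them, belonging to monomials $w^{\beta_1},\ldots,w^{\beta_s}$, that are independent on $E$. If $v_1,\ldots,v_s$ is a basis of $E$, then the coefficient of $\prod_i(w^i)^{\beta_i}$ in $\det[\alpha(w^i)v_j]$ is nonzero.
\end{proof}

One observation is used repeatedly below. If $Z\neq0$ and $Z\phi_i=0$, then the leading part of $Z$ takes its values in $\ker\rd\phi_i(0)$.

\begin{theorem}\label{th:finite}
The ranks $\rho_L(c)$ and $\rho_L(\tilde c)$ are both finite if and only if $\fg(c)$ is finite dimensional. In that case $\dim\fg(c)\leq\rho_L(c)\rho_L(\tilde c)$.
\end{theorem}

\begin{proof}
One direction is \eqref{eq:trivial}. If both ranks are finite, then Lemma~\ref{le:phi}(c) with $E=\C^n$ shows that $Z\mapsto(Z\phi_1,\ldots,Z\phi_n)$ is injective on $\fg_\K$. By Lemma~\ref{le:phi}(a), its image has dimension at most $n\tilde n$.
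\end{proof}

\subsection{The sharp bound}

By \eqref{eq:trivial}, nothing is lost by assuming $n\leq\tilde n$. Rank zero occurs only for constant series.

\begin{theorem}\label{th:sharp}
Let $n=\rho_L(c)$ and $\tilde n=\rho_L(\tilde c)$ satisfy $1\leq n\leq\tilde n<\infty$. Then $\dim\fg(c)\leq\Delta(n,\tilde n)$, and $n=1$ forces $\tilde n\leq3$. For every pair $(n,\tilde n)$ obeying these restrictions, equality is attained by an analytic SISO system.
\end{theorem}

\begin{proof}
Equality is established in Examples~\ref{ex:bilinear} and~\ref{ex:Riccati}. For the bound, Theorem~\ref{th:finite} allows the assumption $\tilde n\geq n+2$. Replace $\fg$ by its complexification and put $D=\dim\fg$.

Choose a maximal proper subalgebra $\fm$ of $\fg$ containing all the fields of $\fg$ that vanish at $0$. Its codimension $r$ satisfies $1\leq r\leq n$, and its space of values $\fm(0)$ has dimension $n-r$. Let $\fk$ be the largest ideal of $\fg$ inside $\fm$, and put $\fq=\fg/\fk$. By Lemma~\ref{le:primitive}, either $\dim\fq\leq r^2+r$, or
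\begin{equation}\label{eq:projective}
\dim\fq=r^2+2r,\quad \fq\text{ is simple},\quad \fm/\fk\text{ is parabolic}.
\end{equation}
In the latter case, $\fm$ acts on $\fg/\fm$ as all of $\gl_r$.

To bound $\dim\fk$, let $E=\fk(0)$ and $s=\dim E\leq n-r$. By Lemma~\ref{le:phi}(a), the subalgebra
\[
\fs=\{Z\in\fg_\K:Z\phi_1=\cdots=Z\phi_s=0\}
\]
has codimension at most $s\tilde n$. If $Z\in\fk_\K$ has order $j$, then each $j$-th partial derivative of $Z$ at $0$ is the value at $0$ of a $j$-fold bracket of $Z$ with elements of $\fg$. Since $\fk$ is an ideal, the leading part of $Z$ takes its values in $E_\K$. Lemma~\ref{le:phi}(c) now gives
\begin{equation}\label{eq:ideal}
\fs\cap\fk_\K=0,\qquad \dim\fk\leq s\tilde n\leq(n-r)\tilde n.
\end{equation}

{\em Case $r<n$.} The estimates so far give $D\leq(n-r)\tilde n+r^2+2r$. Suppose equality holds. Then \eqref{eq:projective} holds, $s=n-r\geq1$, $\fm(0)=E$, and $\fg_\K=\fk_\K\oplus\fs$. Thus $\fs\cong\fq_\K$, and $\fs\cap\fm_\K$ corresponds to the parabolic subalgebra $(\fm/\fk)_\K$. If $Z\in\fs\cap\fm_\K$, then $Z(0)$ lies in $E_\K$ and is annihilated by $\rd\phi_1(0),\ldots,\rd\phi_s(0)$. Hence $Z(0)=0$.

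Let $W_j$ be the $\K$-span of the functions $Y_1\cdots Y_l\phi_1$ with $0\leq l\leq j$ and $Y_i\in\fg$. This space is finite dimensional. It is stable under $\fs$, as is seen by commuting an element of $\fs$ to the right and using $\fs\phi_1=0$. Evaluation at $0$ is a vector of the dual module $W_j^\ast$ that is annihilated by $\fs\cap\fm_\K$, and so by a Borel subalgebra. A highest weight vector of weight zero in a finite dimensional module is invariant. Therefore $ZL_\xi\phi_1(0)=0$ for all $Z\in\fs$ and all words $\xi$. By Lemma~\ref{le:phi}(b), every element of $\fs$ vanishes at $0$. Then $\fg_\K(0)=E_\K$, contrary to (A).

So the inequality is strict, and
\[
D\leq(n-r)\tilde n+r^2+2r-1=(n-1)\tilde n+2-(r-1)(\tilde n-r-3).
\]
Since $\tilde n\geq n+2\geq r+3$, this is at most $(n-1)\tilde n+2$.

{\em Case $r=n$.} Now $\fk=0$ by \eqref{eq:ideal}. If $D\leq n^2+n=(n-1)(n+2)+2$, the bound holds. This alternative is impossible for $n=1$, because $D\geq\tilde n\geq3$.

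Otherwise $D=n^2+2n$, and the linear parts of the fields in $\fm$ fill $\gl_n$. The fields in $\fg$ with no constant or linear part then form a space $\fg^{(2)}$ of dimension $n$. Their quadratic parts form a $\gl_n$-module $Q$ of dimension at most $n$. It is nonzero because orders can be lowered. The module of all quadratic vector fields is the direct sum of two submodules. One consists of the fields $\lambda(z)\sum_iz_i\partial_i$ with $\lambda$ linear, and it is irreducible of dimension $n$. The other consists of the divergence free fields. It is zero for $n=1$, and otherwise it is irreducible of dimension $n(n-1)(n+2)/2>n$. Hence $Q$ is the first summand, and $\fg^{(2)}\to Q$ is bijective.

Consider the fields $Z\in\fg_\K$ with $Z\phi_1=0$. Their leading parts take values in the hyperplane $\ker\rd\phi_1(0)$. No nonzero element of $Q_\K$ does so. These leading parts are therefore constant or linear, and such fields form a space of dimension at most $(n-1)+n(n-1)=n^2-1$. Lemma~\ref{le:phi}(a) gives
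\[
\tilde n\geq D-(n^2-1)=2n+1.
\]
For $n\geq3$, it follows that $(n-1)\tilde n+2\geq2n^2-n+1\geq D$. For $n=2$, $D=8$, which equals $\Delta(2,5)$ and is at most $\tilde n+2$ when $\tilde n\geq6$. For $n=1$, $D=3$, and \eqref{eq:trivial} forces $\tilde n=3$.
\end{proof}

Read as a lower bound, the theorem says that if $\rho_L(c)=n\geq2$ and $\dim\fg(c)>n^2+2n$, then the reversed system needs at least $(\dim\fg(c)-2)/(n-1)$ states.

\begin{example}\label{ex:bilinear}
Write $\tilde n=a+b$ with $a\geq1$ and $b\geq0$. Choose real numbers $\mu_i$ so that $1,\mu_1,\ldots,\mu_a$ are linearly independent over $\Q$. With $e_{ij}$ denoting the matrix units of size $\tilde n$, put
\begin{gather*}
A_0={\rm diag}(\mu_1,\ldots,\mu_a,0,1,\ldots,b-1),\\
A_1=S+\sum_{i=1}^a\sum_{j=1}^{\tilde n}e_{ij},\qquad S=\sum_{a<j<\tilde n}e_{j+1,j}.
\end{gather*}
The matrices $S$, $\sum_{i\leq a}e_{ii}$ and $e_{ij}$ ($i\leq a$, $j\neq i$) sum to $A_1$ and lie in distinct eigenspaces of $\ad_{A_0}$. So each belongs to the Lie algebra $\mathfrak l$ generated by $A_0$ and $A_1$. It follows that $\mathfrak l$ is spanned by $A_0$, $S$ and all $e_{ij}$ with $i\leq a$. Its dimension is $a\tilde n$ if $b\leq1$, and $a\tilde n+2$ if $b\geq2$.

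Let $C=e_1^T$. Let $z_0=e_1$ if $b=0$, and $z_0=e_{a+1}$ otherwise. Products of the $A_i$ applied to $z_0$ span all columns, and applied to $C$ they span all rows. The resulting rational series therefore has
\[
\dim\fg(c)=\dim\mathfrak l,\quad \rho_L(\tilde c)=\dim C\mathfrak l=\tilde n,\quad \rho_L(c)=\dim\mathfrak lz_0.
\]
The last number is $a$ if $b\leq1$, and $a+1$ if $b\geq2$. The choices $(a,b)=(n,0)$, $(n,1)$ and $(n-1,\tilde n-n+1)$ attain the first and third lines of \eqref{eq:Delta}.
\end{example}

\begin{example}\label{ex:Riccati}
The matrices above with $(a,b)=(n+1,0)$ generate $\gl_{n+1}$. In the coordinates $\zeta_i=z_i/z_{n+1}$ they define a Riccati system on $\re^n$. Its Lie algebra is spanned by the fields $\partial_i$, $\zeta_j\partial_i$ and $\zeta_j\sum_i\zeta_i\partial_i$, and has dimension $n^2+2n$. Take $\zeta(0)=0$ and $h=\zeta_1$. Then $\fg h$ has the basis $1,\zeta_j,\zeta_1\zeta_j$, where $1\leq j\leq n$. So the realization is minimal, and $\tilde n=2n+1$ by Lemma~\ref{le:gh}. The cases $n=1,2$ attain the second line of \eqref{eq:Delta}.
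\end{example}

\subsection{Coefficient reversible series}

\begin{corollary}\label{co:reversible}
Every coefficient reversible series satisfies
\[
\sqrt{\dim\fg(c)}\leq\rho_L(c)\leq\dim\fg(c),
\]
where infinite values are allowed. For each $n\geq1$, there is a coefficient reversible rational SISO series with $\rho_L(c)=n$ and $\dim\fg(c)=n^2$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorem~\ref{th:finite} and \eqref{eq:trivial}. In Example~\ref{ex:bilinear} with $b=0$, the matrices are symmetric and $C=z_0^T$. Hence $\tilde c=c$.
\end{proof}

\begin{example}
Let $c=\sum_{i,j}c_{ij}x_0^ix_1x_0^j$, with formal impulse response $H(t,\tau)=\sum_{i,j}c_{ij}(t-\tau)^i\tau^j/(i!j!)$. For a polynomial $P$, the binomial expansion of $\ad_{x_0}^l(x_1)$ shows that $P(\ad_{x_0})(x_1)\in I(c)$ if and only if $P(-\partial_\tau)H=0$. The ideal $I(c)$ also contains every bracket in which $x_1$ occurs at least twice. So a coefficient reversible linear SISO system has a finite dimensional realization exactly when $H$ satisfies a nontrivial linear differential equation in $\tau$ with constant coefficients.

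In the palindromic case $H=f((t-\tau)\tau)$. Then $\partial_\tau^lH(t,0)$ is a polynomial in $t$ of degree at most $l$, whose $t^l$ coefficient is $f^{(l)}(0)$. An equation of order $k$, together with its $\tau$-derivatives, forces $f^{(l)}(0)=0$ for all $l\geq k$. This recovers the infinite Lie rank of both series in \eqref{eq:GV}.
\end{example}

An exchangeable system is a memoryless function of the integrals of its inputs and of time \citep[Proposition~II.9]{Fliess_81}. The next theorem is the analogue for the whole reversible class. Substitution of proper series into a commutative power series is understood with respect to the shuffle product.

\begin{theorem}\label{th:Wiener}
A series $c$ is coefficient reversible and of finite Lie rank if and only if $c=\varphi(c_1,\ldots,c_k)$, where $\varphi$ is a formal power series and the $c_i$ are proper, rational and coefficient reversible. If such a $c$ has an analytic realization, then $\varphi$ can be chosen convergent, so that locally $F_c=\varphi(F_{c_1},\ldots,F_{c_k})$.
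\end{theorem}

\begin{proof}
A series of this form is fixed by reversal. It is realized by running bilinear realizations of the $c_i$ in parallel.

Conversely, $D=\dim\fg(c)$ is finite by Corollary~\ref{co:reversible}. Choose homogeneous Lie polynomials $p_1,\ldots,p_D$ that form a basis modulo $I(c)$. Then $\tilde p_j=\sigma_jp_j$ with $\sigma_j=\pm1$. Let $\mathcal A$ be the set of series $e$ with $I(e)\supseteq I(c)$. It is stable under reversal, and it is the dual of the enveloping algebra of $\fg(c)$. By the Poincar\'e--Birkhoff--Witt theorem,
\[
e\mapsto f_e(t)=\big(e,\exp(t_1p_1+\cdots+t_Dp_D)\big)
\]
is an isomorphism from $(\mathcal A,\shuffle)$ onto $\re[[t_1,\ldots,t_D]]$. It commutes with substitution, and $f_{\tilde e}(t)=f_e(\sigma t)$, where $(\sigma t)_j=\sigma_jt_j$.

By Ado's theorem, $\fg(c)$ has a faithful finite dimensional representation. Linear combinations of its matrix entries, with constant terms removed, give proper rational series $e_j\in\mathcal A$ with $f_{e_j}=t_j+O(|t|^2)$. Replacing $e_j$ by $(e_j+\sigma_j\tilde e_j)/2$ keeps these properties and gives $\tilde e_j=\sigma_je_j$. By the inverse function theorem, $c=\psi(e_1,\ldots,e_D)$ for a unique power series $\psi$. Uniqueness and $\tilde c=c$ imply $\psi(\sigma y)=\psi(y)$. So every monomial of $\psi$ has an even number of factors with $\sigma_j=-1$. Pairing these factors expresses $c$ as a power series $\varphi$ in the series $e_j$ with $\sigma_j=1$ and the series $e_j\shuffle e_l$ with $\sigma_j=\sigma_l=-1$. All of these are proper, rational and coefficient reversible.

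For an analytic realization, $f_c(t)$ is the value of $h$ after flowing from $0$ for unit time along $\sum_jt_jL_{p_j}$. So $f_c$ converges, as do the $f_{e_j}$. Hence $\psi$ converges, and so does $\varphi$.
\end{proof}

\section{Approximate reversal}\label{sec:approx}

When $\fg(c)$ is infinite dimensional, the reversal of \eqref{eq:system} can only be approximated by finite dimensional systems. Two measures of accuracy are considered: agreement of coefficients up to a given order, and uniform error.

\subsection{Approximation to a given order}

\begin{definition}
For $e\in\allseries$, let $\rho_N(e)$ be the least Lie rank of a series that agrees with $e$ on all words of length at most $N$. An analytic system \eqref{eq:system} is {\em generic} if the Taylor coefficients of $g_0,\ldots,g_m,h$ are algebraically independent over $\Q$.
\end{definition}

For example, drawing the coefficients independently and uniformly from $[-1,1]$ almost surely gives a generic system. Genericity is used in only one way. If the entries of a matrix are polynomials over $\Q$ in the Taylor coefficients, then its rank for a generic system is at least its rank for any other system.

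List a basis of $\liepoly$ consisting of iterated brackets in order of nondecreasing degree. Let $\omega_1\leq\omega_2\leq\cdots$ be the degrees. In the SISO case they are $1,1,2,3,3,4,\ldots$. Define
\[
\kappa_N=\#\{\alpha\in{\mathbb N}_0^n:\omega_1\alpha_1+\cdots+\omega_n\alpha_n\leq N\}.
\]
If $m\geq n-1$, then $\kappa_N=\binom{N+n}{n}$, the size of the Carleman linearization.

\begin{theorem}\label{th:generic}
Let $c$ be the generating series of a generic system with $n\geq1$ states and $m\geq1$ inputs. Put $J=2n^2\lceil\log_2(N+1)\rceil^2$. If $N\geq\max\{J,2\}$, then
\[
\kappa_{N-J}\leq\rho_N(\tilde c)\leq\kappa_N,
\]
and a bilinear system of dimension $\kappa_N$ matches $\tilde c$ to order $N$. Consequently, both $\rho_N(\tilde c)$ and $\rho_N(c+\tilde c)$ equal
\[
\frac{N^n}{n!\,\omega_1\cdots\omega_n}\left(1+O\Big(\frac{\log^2N}{N}\Big)\right).
\]
\end{theorem}

The lower bound rests on the fact that very short brackets already produce every Taylor polynomial of degree $N$.

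\begin{lemma}\label{le:jets}
Let $N\geq2$. For a generic system, every polynomial in $z$ of degree at most $N$ is the $N$-th Taylor polynomial of $L_ph$ for some $p\in\liepoly$ of degree at most $J$.
\end{lemma}

\begin{proof}
It suffices to exhibit one system with this property. Put
\[
q=\lceil\log_2(N+1)\rceil,\qquad \Lambda=\{\pi^ie_j:1\leq i\leq q,\ 1\leq j\leq n\}\subset\re^n,
\]
and let $\mu=(\pi^q,\pi^{2q},\ldots,\pi^{nq})$. The $nq\geq2$ numbers $\mu\cdot\lambda$, $\lambda\in\Lambda$, are distinct powers of $\pi$, so they are linearly independent over $\Q$. For $\nu\in\re^n$ define $Y_\nu={\rm e}^{\nu\cdot z}\sum_j\mu_j\partial_j$. Then
\[
[Y_\lambda,Y_\nu]=\big(\mu\cdot(\nu-\lambda)\big)Y_{\lambda+\nu}.
\]
Take $g_0=Y_0$, $g_1=\sum_{\lambda\in\Lambda}Y_\lambda$, $g_i=0$ for $i>1$, and $h=z_1$.

By the Vandermonde determinant, each $Y_\lambda$ with $\lambda\in\Lambda$ is a linear combination of the fields $\ad_{g_0}^l(g_1)$, $l<nq$. So it comes from a Lie polynomial of degree at most $nq$. Form an iterated bracket that uses each $Y_\lambda$ once, and then uses those in an arbitrary subset a second time. By rational independence, none of the scalar factors vanishes. This produces, in degree at most $2(nq)^2=J$, every $Y_\nu$ with $\nu\in G^n$, where
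\[
G=\Big\{\sum_{i=1}^qk_i\pi^i:k_i\in\{1,2\}\Big\}.
\]
Now $Y_\nu h=\pi^q{\rm e}^{\nu\cdot z}$ and $\#G=2^q\geq N+1$. The Vandermonde determinant, applied in each variable, shows that combinations of these exponentials have arbitrary Taylor coefficients up to degree $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Let $V_N=\{\delta_p:p\in\allpoly,\ \deg p\leq N\}$. The first step is to show that $\dim V_N=\kappa_N$. The basis elements of $\liepoly$ after the first $n$ span an ideal. The quotient is an $n$-dimensional Lie algebra, and its invariant vector fields give a system for which the first $n$ brackets are independent at $0$. So they are independent at $0$ for a generic system. The brackets of degree at most $l$ then span at $0$ a space of dimension $\#\{j\leq n:\omega_j\leq l\}$. Under this condition there exist {\em privileged coordinates} \citep[Section~4]{Bellaiche_96}. In these coordinates, $L_\eta f(0)=0$ for all $|\eta|\leq N$ if and only if $f$ contains no monomial $z^\alpha$ with $\sum_j\omega_j\alpha_j\leq N$. Hence $\dim V_N=\kappa_N$.

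For the upper bound, define $A_i\delta=\delta\circ L_{g_i}$ on $V_{N-1}$, and extend $A_i$ arbitrarily to an endomorphism of $V_N$. With initial state $\delta_\emptyset$ and output $\delta\mapsto\delta(h)$, this bilinear system matches $c$ to order $N$. Its transpose matches $\tilde c$.

For the lower bound, suppose $e$ agrees with $\tilde c$ to order $N$. If $p\in\liepoly$ has degree at most $J$ and $|\eta|\leq N-J$, then
\[
(e,\tilde\eta\tilde p)=(c,p\eta)=\delta_\eta(L_ph).
\]
Each such $\delta_\eta$ depends only on Taylor coefficients of degree at most $N$. By Lemma~\ref{le:jets}, this pairing has rank $\dim V_{N-J}$. Thus $\rho_L(e)\geq\kappa_{N-J}$.

Finally, $\kappa_N=N^n/(n!\,\omega_1\cdots\omega_n)+O(N^{n-1})$. Also $|\rho_N(c+\tilde c)-\rho_N(\tilde c)|\leq n$, because Lie rank is subadditive.
\end{proof}

\subsection{Uniform approximation}

A model can have small error without matching any coefficient exactly, and it need not be smooth. The next definition allows for this. Fix $0<R\leq1$ and $T>0$. Let $\mathcal B$ be the closed ball of radius $R$ in $L_\infty^m[0,T]$. For $a,b\in\mathcal B$, let $a\#b$ be the input on $[0,2T]$ consisting of $a$ followed by $b$.

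\begin{definition}
The number $\nu_\epsilon(e)$ is the least $k$ for which there are a continuous map $\zeta:\mathcal B\to\re^k$ and an arbitrary map $\Gamma:\re^k\times\mathcal B\to\re$ with
\[
|F_e[a\#b](2T)-\Gamma(\zeta(a),b)|\leq\epsilon\quad\text{for all }a,b\in\mathcal B.
\]
\end{definition}

Any model with uniform error $\epsilon$ whose state at time $T$ depends continuously on the input has at least $\nu_\epsilon(e)$ states. This includes models that are time-varying or not affine in the input.

\begin{theorem}\label{th:uniform}
Let $c$ be the generating series of an analytic system with $n\geq1$ states, and let $T$ be sufficiently small.
\begin{enumerate}
\item[(a)] As $\epsilon\to0$, a bilinear system with $O(\log^n(1/\epsilon))$ states approximates $F_{\tilde c}$ to within $\epsilon$ on $[0,2T]$ for all inputs bounded by $R$.
\item[(b)] For the two-input system
\begin{equation}\label{eq:hard}
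\dot z_1=z_1+u_1+\frac{u_2}{z_1z_2\cdots z_n},\qquad \dot z_j=jz_j+u_1\quad(2\leq j\leq n),
\end{equation}
with $z(0)=(1,\ldots,1)$ and $y=z_1$, both $\nu_\epsilon(\tilde c)$ and $\nu_\epsilon(c+\tilde c)$ are $\Theta(\log^n(1/\epsilon))$.
\end{enumerate}
The implied constants may depend on the system, $R$ and $T$.
\end{theorem}

The lower bound uses a grid of Cantor type. Such a grid is sparse enough to be visited in bounded time, yet separated enough for the following estimate. For $0<\theta\leq1/3$ and $N=2^q$, let
\[
S_q=\Big\{\sum_{i=1}^q\varepsilon_i\theta^i:\varepsilon_i\in\{0,1\}\Big\}.
\]

\begin{lemma}\label{le:Cauchy}
Let $\Omega\subset[1/2,2]^n$ be a product of nondegenerate intervals. There is a constant $B=B(\theta,\Omega)$ such that, for all $q\geq1$ and all real $\alpha_s$,
\[
\max_{s\in S_q^n}|\alpha_s|\leq B^N\sup_{z\in\Omega}\Big|\sum_{s\in S_q^n}\frac{\alpha_s}{(z_1+s_1)\cdots(z_n+s_n)}\Big|.
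\]
\end{lemma}

\begin{proof}
It suffices to treat $n=1$ and then apply the result to each variable in turn. Let $\psi(z)$ be the sum and $\|\psi\|$ its supremum norm on $\Omega$. The polynomial $P(z)=\psi(z)\prod_s(z+s)$ has degree less than $N$ and is bounded by $3^N\|\psi\|$ on $\Omega$. By Chebyshev's bound on the growth of a polynomial outside an interval, $|P|\leq B_1^N\|\psi\|$ on $[-1,0]$, with $B_1=B_1(\Omega)$. Moreover,
\[
\alpha_s=P(-s)\Big/\prod_{s'\neq s}(s'-s).
\]
Exactly $N2^{-i}$ points $s'$ first differ from $s$ in the $i$-th digit, and each of them satisfies $|s'-s|\geq\theta^i/2$. Since $\sum_ii2^{-i}\leq2$, the denominator has modulus at least $(\theta^2/2)^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
(a) Let $\Pi$ truncate Taylor series at degree $N$. Consider the bilinear system
\[
\dot P=\sum_{i=0}^mu_i\,\Pi L_{g_i}P,\qquad P|_{t=0}=\Pi h,\qquad y=P|_{z=0}.
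\]
Its state is a polynomial of degree at most $N$, so its dimension is $\binom{N+n}{n}$. Its generating series agrees with $\tilde c$ to order $N$.

Choose $K$ and $\beta$ so that $K/(1-\beta\sum_jz_j)$ majorizes $h$ and every component of every $g_i$. Truncation preserves majorization. Hence the coefficients of both series on words of length $k$ are bounded by
\[
K(nK\beta)^k\,1\cdot3\cdots(2k-1)\leq KM^kk!,\qquad M=2nK\beta.
\]
Since $|E_\eta[u](t)|\leq t^{|\eta|}/|\eta|!$, the error is at most $2K\sum_{k>N}(2TM(m+1))^k$. This is at most $2K2^{-N}$ when $4TM(m+1)\leq1$. So $N=O(\log(1/\epsilon))$ suffices.

(b) Adjoining the state of \eqref{eq:hard} to a model shows that $\nu_\epsilon(\tilde c)$ and $\nu_\epsilon(c+\tilde c)$ differ by at most $n$. In view of (a), only the lower bound for $\nu_\epsilon(\tilde c)$ remains. Take $T\leq1$ so small that, for inputs bounded by $R$ on $[0,2T]$, all trajectories stay in $[1/2,2]^n$ and the output equals $F_c[u]$. The positive constants $C_i$ below do not depend on $q$, and $|\cdot|$ is the maximum norm.

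First consider an input $a$ with $a_2=0$. The trajectory starting from a point $z$ is
\begin{equation}\label{eq:linear}
z_j(\tau)={\rm e}^{j\tau}(z_j+s_j(\tau)),\qquad s_j(\tau)=\int_0^\tau{\rm e}^{-jt}a_1(t)\,dt.
\end{equation}
On any subinterval of $[0,T]$ of length $\ell$, the vector $s$ can be given any increment of norm at most $C_1\ell^n$ with $|a_1|\leq R$. To see this, substitute $x={\rm e}^{-t}$. The increments become the moments of orders $0,\ldots,n-1$ of $a_1$ on an interval in $[{\rm e}^{-1},1]$ of length comparable to $\ell$. By rescaling, the moments about an endpoint can be prescribed independently, the $i$-th one up to a constant times $\ell^{i+1}$. The change from these moments to the original ones has uniformly bounded inverse. In particular, the states reachable from $(1,\ldots,1)$ at time $T$ contain a box $\Omega$ as in Lemma~\ref{le:Cauchy}.

Next, $a_1$ is chosen so that $s(\tau)$ visits all of $S_q^n$. Write the points of this set as $\sum_i\theta^i\varepsilon_i$ with $\varepsilon_i\in\{0,1\}^n$, and order them lexicographically by $(\varepsilon_1,\ldots,\varepsilon_q)$, starting from $0$. At most $2^{ni}$ consecutive pairs first differ in the $i$-th digit, and the two points of such a pair are at distance at most $2\theta^i$. The total travel time is therefore at most
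\[
\sum_{i\geq1}2^{ni}(2\theta^i/C_1)^{1/n}.
\]
Fix $\theta\leq1/3$, independently of $q$, so that this sum is at most $T/2$. There is then time to rest at each $s\in S_q^n$, with $a_1=0$, during an interval $I_s$ of length $T/(2N^n)$.

For $v=(v_s)\in\re^{N^n}$ with $|v|\leq R$, let $a^v\in\mathcal B$ have this first component. Let its second component equal $v_s$ on $I_s$ and zero elsewhere. Denote by $y(v,z)$ the output of \eqref{eq:hard} after $a^v$ is applied from the state $z\in\Omega$. Along \eqref{eq:linear}, the first variation $\chi$ of $z_1$ with respect to $a_2$ satisfies $\dot\chi=\chi+a_2/(z_1(\tau)\cdots z_n(\tau))$. The vector fields and their first two derivatives are bounded on $[1/2,2]^n$, so Gr\"onwall's inequality gives
\[
\Big|y(v,z)-y(0,z)-\sum_{s\in S_q^n}\frac{\beta_sv_s}{(z_1+s_1)\cdots(z_n+s_n)}\Big|\leq C_2|v|^2,
\]
where
\[
\beta_s=\int_{I_s}{\rm e}^{T-\tau-n(n+1)\tau/2}\,d\tau\geq C_3N^{-n}.
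\]
By Lemma~\ref{le:Cauchy}, for a sufficiently large $C_4$,
\[
\sup_{z\in\Omega}|y(v,z)-y(-v,z)|\geq2{\rm e}^{-C_4N}|v|-2C_2|v|^2.
\]
Put $\varrho={\rm e}^{-C_4N}/(2C_2)$, enlarging $C_4$ so that $\varrho\leq R$. On the sphere $|v|=\varrho$, the right side exceeds $2{\rm e}^{-C_5N}$ for a suitable $C_5$.

Now let $\epsilon\leq{\rm e}^{-C_5N}$, and suppose that $(\zeta,\Gamma)$ approximates $F_{\tilde c}$ with $k<N^n$. By the Borsuk--Ulam theorem, $\zeta(a_T^v)=\zeta(a_T^{-v})$ for some $v$ with $|v|=\varrho$. Here the subscript $T$ denotes time reversal on $[0,T]$. Choose $z\in\Omega$ with $|y(v,z)-y(-v,z)|>2\epsilon$, and choose $b\in\mathcal B$ steering $(1,\ldots,1)$ to $z$. By \eqref{eq:reverse},
\[
F_{\tilde c}[a_T^{\pm v}\#b_T](2T)=F_c[b\#a^{\pm v}](2T)=y(\pm v,z).
\]
The model returns the same value for these two inputs, which is a contradiction. Hence $\nu_\epsilon(\tilde c)\geq N^n$. It remains to take for $N$ the largest power of two not exceeding $\log(1/\epsilon)/C_5$.
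\end{proof}

\section{Conclusions}

A finite dimensional system can be reversed with finitely many states exactly when the Lie algebra of its generating series is finite dimensional, and \eqref{eq:Delta} is the best possible bound on that algebra in terms of the two state dimensions. This yields a sharp lower bound and a structure theorem for coefficient reversible series. For approximate reversal, bilinear models are asymptotically optimal for generic systems when accuracy is measured by order. They are optimal up to a constant factor in the worst case when accuracy is measured uniformly. The uniform lower bound was proved only for system \eqref{eq:hard}. Whether it holds for generic systems, or with a single input, is not decided here.

\appendix

\section{Maximal subalgebras}

The following fact belongs to the classical theory of primitive actions. It is derived here from Morozov's theorem, which states that a maximal proper subalgebra of a complex semisimple Lie algebra $\fq$ is either parabolic or acts completely reducibly on $\fq$ \citep[Chapter~VIII, \S10]{Bourbaki_05}.

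\begin{lemma}\label{le:primitive}
Let $\fq$ be a finite dimensional complex Lie algebra. Let $\fp$ be a maximal proper subalgebra of codimension $r$ that contains no nonzero ideal of $\fq$. If $\dim\fq>r^2+r$, then $\fq$ is simple, $\fp$ is parabolic, $\dim\fq=r^2+2r$, and $\fp$ acts on $\fq/\fp$ as all of $\gl_r$.
\end{lemma}

\begin{proof}
Begin with a general remark. Suppose a subalgebra of codimension $e$ in some Lie algebra contains no nonzero ideal and has an invariant complement. The kernel of its action on the complement is an ideal, so the action is faithful. The whole algebra then has dimension at most $e^2+e$.

Thus $\fp$ has no invariant complement. If $\fv$ were a nonzero abelian ideal of $\fq$, maximality would give $\fq=\fp+\fv$. Then $\fp\cap\fv$ would be an ideal, hence zero, and $\fv$ would be an invariant complement. So $\fq$ is semisimple, and $\fp$ is parabolic by Morozov's theorem. A maximal parabolic subalgebra contains all simple factors but one, so $\fq$ is simple.

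Let $\fq=\bigoplus_j\fq_j$ be the grading with $\fp=\bigoplus_{j\geq0}\fq_j$. The spaces $\fq_{-1}$ and $\fq_1$ are dual and generate the negative and positive parts. Hence the kernel of the action of $\fq_0$ on $\fq_{-1}$ is an ideal of $\fq$, and so it is zero. Since
\[
\dim\fq_0=\dim\fq-2r>r^2-r\geq(r-1)^2,
\]
it follows that $\dim\fq_{-1}=r$. Thus $\fq_0$ is a subalgebra of $\gl_r$ of codimension $e\leq r-1$. Its center is spanned by the grading element, which acts as a nonzero scalar. Suppose $e>0$, so that $r\geq2$. Then $\fq_0/\C$ is a proper semisimple subalgebra of the simple algebra $\gl_r/\C$. By Weyl's theorem and the opening remark, $r^2-1\leq e^2+e\leq r^2-r$, which is false. Therefore $\fq_0=\gl_r$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beauchard et al.(2026)]{Beauchard-etal_26}
K.~Beauchard, J.~Le~Borgne, and F.~Marbach, Convergent realizations of Lie subalgebras, arXiv:2607.06490, 2026.

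\bibitem[Bella\"{\i}che(1996)]{Bellaiche_96}
A.~Bella\"{\i}che, The tangent space in sub-Riemannian geometry, in {\em Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

\bibitem[Bourbaki(2005)]{Bourbaki_05}
N.~Bourbaki, {\em Lie Groups and Lie Algebras, Chapters 7--9}, Springer, 2005.

\bibitem[Brockett(1976)]{Brockett_76}
R.~W. Brockett, Volterra series and geometric control theory, {\em Automatica} 12 (1976), 167--176.

\bibitem[DeVore et al.(1989)]{DeVore-etal_89}
R.~A. DeVore, R.~Howard, and C.~Micchelli, Optimal nonlinear approximation, {\em Manuscripta Math.} 63 (1989), 469--478.

\bibitem[Fliess(1981)]{Fliess_81}
M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, {\em Bull. Soc. Math. France} 109 (1981), 3--40.

\bibitem[Fliess(1983)]{Fliess_83}
M.~Fliess, R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives, {\em Invent. Math.} 71 (1983), 521--537.

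\bibitem[Gray and Verriest(2025)]{Gray-Verriest_25}
W.~S. Gray and E.~I. Verriest, On symmetries in analytic input-output systems, arXiv:2501.02280, 2025.

\bibitem[Krener(1975)]{Krener_75}
A.~J. Krener, Bilinear and nonlinear realizations of input-output maps, {\em SIAM J. Control} 13 (1975), 827--834.

\bibitem[Leiss(1981)]{Leiss_81}
E.~Leiss, Succinct representation of regular languages by Boolean automata, {\em Theoret. Comput. Sci.} 13 (1981), 323--330.

\bibitem[Mikhailichenko(1972)]{Mikhailichenko_72}
G.~G. Mikhailichenko, The solution of functional equations in the theory of physical structures, {\em Soviet Math. Dokl.} 13 (1972), 1377--1380.

\bibitem[Mikhailichenko(1985)]{Mikhailichenko_85}
G.~G. Mikhailichenko, Phenomenological and group symmetry in the geometry of two sets (theory of physical structures), {\em Soviet Math. Dokl.} 32 (1985), 371--374.

\bibitem[Reutenauer(1986)]{Reutenauer_86}
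C.~Reutenauer, The local realization of generating series of finite Lie rank, in {\em Algebraic and Geometric Methods in Nonlinear Control Theory}, Reidel, 1986, 33--43.

\end{thebibliography}

\end{document}
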